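# The Rate Loss of Parallel Expansion Coding for Exponential and Laplacian Sources at Low Distortion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parallel expansion coding splits each sample of an analog source into independent discrete levels and compresses the levels separately. This paper asks how much rate the best such splitting loses when each level takes at most $q$ values. The number of levels, their joint law with the sample, the block codes and the joint decoder are all arbitrary. Let $q\to\infty$, with the distortion equal to $o(q^{-2/3})$ times the mean magnitude of the source. We show that the least loss is then asymptotic to $\frac18(6/q)^{2/3}$ nats for the exponential source with one-sided error, and to $\frac18(12/q)^{2/3}$ nats for the Laplacian source with absolute error. Both values are attained by a radix expansion with a single lossy level. It follows that, for any fixed $q$, the loss stays bounded away from zero at low distortion.

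## I. Introduction

Lossy compression is better understood in practice for discrete sources than for analog ones. Polar codes, for example, reach the rate distortion bound of the binary symmetric source with low complexity [3]. It is therefore attractive to reduce an analog problem to discrete ones. Multilevel constructions such as polar lattices [4] use discrete codes, but the encoder at each level still reads the real-valued sample.

Si, Koyluoglu and Vishwanath [1] proposed a complete reduction, called expansion coding. The binary digits of an exponential random variable are independent [5], so each digit can be compressed as a source of its own. For exponential and Laplacian sources, they bound the gap to the rate distortion function by a constant, and report numerical gaps between 0.24 and 0.52 bit. The later version [2] also gives a constant gap. The choice of per-level distortions in [1] is heuristic, and $q$-ary levels and other decompositions are suggested there as extensions.

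This leaves open whether the gap comes from those particular choices or from the splitting itself. An analog variable can be split into independent discrete variables in many ways, most of them unrelated to a number system. For a given splitting, separate compression is a CEO problem with independent sources, whose single-letter region is computed numerically in [6]. Finding nearly independent components for compression is studied in [7]. We know of no earlier bound on the rate loss that holds over all splittings.

In this paper, we optimize over all splittings into independent $q$-ary levels and over all codes with one encoder per level. We find the loss, including its leading constant, for large $q$ and normalized distortion $o(q^{-2/3})$. The main work is the converse. It shows that in a nearly optimal code, all levels but one give the decoder only hard information. The remaining level must then trade range against resolution.

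Three ingredients have precedents. The cost of limited range is the correction to the Shannon lower bound for a source on an interval, studied for absolute error in [8]. The reduction to one level is in the spirit of the Friedgut–Kalai–Naor theorem [9]. The lower bound on the cost of a boundary uses the integration device of Modica and Mortola [10]. No theorem from these three papers is needed.

Section II gives the background and the model. Sections III and IV state the results for the exponential and Laplacian sources, and Section V discusses their scope. The appendices contain the proofs and treat both sources together.

## II. Background

### A. Source Coding Problem

Rates are in nats. An index $k$ distinguishes the two problems.

- For $k=1$, the distortion is $d(z)=z$ if $z\ge0$, and $d(z)=\infty$ otherwise.
- For $k=2$, it is $d(z)=|z|$.

Here $z=x-\hat x$. The source is i.i.d. with density
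$$f(x)=\lambda g(\lambda x),\qquad g(z)=e^{-d(z)}/k .$$
It is exponential for $k=1$ and Laplacian for $k=2$. In both cases the rate distortion function is $R(D)=-\ln(\lambda D)$ for $0<\lambda D\le1$; see [11] and [1].

### B. Decomposability

The following is the independence of the binary digits, after rescaling.

**Lemma 1** ([5], [1]). *Let $X$ be exponential and $\Delta>0$. Then $X\bmod\Delta$ and the binary digits of $\lfloor X/\Delta\rfloor$ are mutually independent.*

More generally, a *$q$-ary expansion* of $X$ is a random vector $U=(U_1,\dots,U_L)$, jointly distributed with $X$, whose *levels* $U_l$ are mutually independent and take at most $q$ values each. The number $L$ is finite but unrestricted. Neither of $X$ and $U$ need be a function of the other.

### C. Parallel Expansion Codes

Take $n$ independent copies of $(X,U)$. In a *parallel code*, encoder $l$ maps the $n$ symbols of level $l$ to a message $M_l$ in a finite set $\mathcal M_l$. The decoder maps all the messages jointly to $\hat X^n$. The rate is $\frac1n\sum_l\ln|\mathcal M_l|$.

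Let $R_q(D)$ be the infimum of this rate over all $q$-ary expansions, all $n$, and all parallel codes with $\frac1n\sum_i\mathbb E\,d(X_i-\hat X_i)\le D$. The Z-channel scheme and the Laplacian scheme of [1] have this form with $q=2$. By scaling, $R_q(D)$ depends on $\lambda$ and $D$ only through $\lambda D$.

A *product test channel* passes the levels $U_l$ through independent channels with finite outputs $Y_l$, and reproduces $X$ by a function $T=t(Y)$. Its *excess* is
$$\mathcal E=\sum_l I(U_l;Y_l)+\mathbb E\,d(X-T)-1+\ln\lambda. \tag{1}$$

**Lemma 2.** *For $D=1$ and $\lambda\le1$, we have $R_q(D)-R(D)\ge\inf\mathcal E$, where the infimum is over $q$-ary expansions and product test channels.*

*Proof.* The argument is standard. See Appendix A. ∎

## III. Exponential Source Coding

### A. Expansion Coding

We describe the scheme so that it can be reused for $k=2$. Choose the unit of length so that the target distortion is about $1$, and put
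$$\delta=(6k/q)^{1/3},\qquad \Delta=q\delta .$$
Write $|X|=\Delta V+F$, with $V$ an integer and $0\le F<\Delta$. The levels are the binary digits of $V$ and the $q$-ary digit $J=\lfloor F/\delta\rfloor$. They are independent by Lemma 1.

The digits of $V$ are coded losslessly. The digit $J$ is coded with the test channel
$$\Pr\{T_0=i\delta\mid J=j\}=\frac{c_i\,g(x_j-i\delta)}{m_0(x_j)},\qquad m_0(x)=\sum_{i=i_0}^{i_1}c_i\,g(x-i\delta), \tag{2}$$
where $x_j=(j+\frac12)\delta$ and $i_0\le i\le i_1$.

For the exponential source, take $i_0=0$ and $i_1=q-\lceil1/\delta\rceil$. Set $c_{i_0}=1$, and $c_i=1-e^{-\delta}$ for the other $i$. The estimate is $\Delta V+T_0$, which never exceeds $X$.

The scheme loses rate in two ways. Ignoring the position inside a cell of width $\delta$ costs about $\delta^2/24$. Revealing the interval of length $\Delta$ exactly costs about $k/(2\Delta)$. Our choice of $\delta$ minimizes the sum.

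**Theorem 3.** *For the exponential source with one-sided error, if $q\to\infty$ and $\lambda Dq^{2/3}\to0$, then*
$$R_q(D)-R(D)\le\frac{1+o(1)}8\left(\frac6q\right)^{2/3}.$$

*Proof.* See Appendix B. ∎

### B. Converse

One might hope to avoid the second cost by spreading the noise over several levels, as in [1]. The next lemma rules this out. For a set $S$ of levels, let
$$w_S(u,y)=\prod_{l\in S}\frac{P(y_l\mid u_l)}{P(y_l)}$$
be the factor by which observing $Y_S$ multiplies the prior.

**Lemma 4.** *For either source, consider a sequence of product test channels with $\lambda\to0$ and $\mathcal E\to0$. One can choose in each a level $A$ and a positive function $\omega$ such that, with $B$ the set of all other levels,*
$$w_B(U,Y)/\omega(Y_B)\to1\quad\text{in probability.}$$

*Proof.* See Appendix C. ∎

Thus the levels in $B$ essentially only restrict the source to a set. The boundary of this set costs rate, and level $A$ has only $q$ symbols with which to resolve its interior. So both costs above are present for every expansion.

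**Theorem 5.** *For the exponential source with one-sided error, if $q\to\infty$ and $\lambda Dq^{2/3}\to0$, then*
$$R_q(D)-R(D)=\frac{1+o(1)}8\left(\frac6q\right)^{2/3}.$$

*Proof.* The upper bound is Theorem 3. For the lower bound, see Appendix D. ∎

## IV. Laplacian Source Coding

### A. Expansion Coding

The sign of $X$ is one more lossless level, and the estimate is $\operatorname{sgn}(X)(\Delta V+T_0)$. In (2), take $i_0=\lceil1/\delta\rceil$ and $i_1=q-i_0$. Set $c_{i_0}=c_{i_1}=1$, and $c_i=1-e^{-\delta}$ for the other $i$. The ideal error now has two tails, so both ends of each interval cost rate.

### B. Converse

The converse needs one extra step. The density $g$ is now symmetric, so a single symbol of level $A$ could conceivably serve two mirror-image cells at once. We show that this does not happen.

**Theorem 6.** *For the Laplacian source with absolute error, if $q\to\infty$ and $\lambda Dq^{2/3}\to0$, then*
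$$R_q(D)-R(D)=\frac{1+o(1)}8\left(\frac{12}q\right)^{2/3}.$$

*Proof.* See Appendices B and D. ∎

These theorems also constrain small alphabets, including binary ones.

**Corollary 7.** *There is an absolute constant $c>0$ such that, for both sources, every $q\ge2$ and $0<\lambda D\le cq^{-2/3}$,*
$$R_q(D)-R(D)\ge cq^{-2/3}.$$

*Proof.* By Theorems 5 and 6, there are $q_0$ and $\kappa>0$ such that the gap is at least $q^{-2/3}/3$ whenever $q\ge q_0$ and $\lambda D\le\kappa q^{-2/3}$. For $q<q_0$ we have $R_q\ge R_{q_0}$. Take $c=\min(\kappa,1/3)\,q_0^{-2/3}$. ∎

## V. Discussion

At low distortion, a positive gap is intrinsic to parallel expansion coding over a fixed alphabet. No choice of digits, number of levels, block codes or joint decoder removes it. For large alphabets, a radix expansion with one lossy level is optimal to first order. The constant in Corollary 7 is not explicit, and the exact loss for $q=2$ remains open.

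Independence of the levels, which motivates expansion coding, is essential to the single-letter bound. For $k=1$ and $\lambda<1$, consider the dependent bits $U_l=\mathbf 1\{X\ge l\delta\}$, $l\ge1$, for any $\delta>0$. Keep each $1$ independently with probability $1-e^{-(1-\lambda)\delta}$. Let $T$ be the largest surviving threshold, or $0$ if there is none. The posterior is proportional to $g(x-T)e^{(1-\lambda)(x\bmod\delta)}$, so its divergence from $g(x-T)$ is at most $\delta$. Hence (1), with the sum replaced by the Berger–Tung sum rate $I(U;Y)$ [12], is at most $\delta$. This remark concerns single-letter rates only.

The converse also assumes that samples are expanded one at a time and that the encoders do not communicate. It does not cover the successive scheme of [1], in which an encoder knows what happened at the higher levels.

## Appendix A: Proof of Lemma 2

Fix a parallel code with distortion at most $1$, and a position $i$. The message $M_l$ is a function of $U_{l,i}$ and the block $(U_{l,j})_{j\ne i}$. These blocks are independent across $l$, and independent of the $i$th copy of $(X,U)$. So $Y_l=M_l$ and $T=\hat X_i$ form a product test channel.

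Since the symbols of a level are i.i.d., $\ln|\mathcal M_l|\ge\sum_iI(U_{l,i};M_l)$. Therefore the average over $i$ of the excess is at most the rate plus $\ln\lambda=-R(1)$. ∎

## Appendix B: Proof of Theorem 3 and the Upper Bound in Theorem 6

In the chosen unit of length we have $\lambda\Delta\to0$. Also $1/\Delta=\delta^2/(6k)$, so $\lambda=o(\delta^2)$.

**The excess.** At first we keep all digits of $V$. The rate and distortion are
$$R'=h(X)-h(F)+I(J;T_0),\qquad D'=\mathbb E\,d(F-T_0).$$
Here $h(X)=1+\ln k-\ln\lambda$ and $h(F)=\lambda\mathbb EF+\ln N_0$, where $N_0=\int_0^\Delta e^{-\lambda x}dx$.

Let $r_j$ be the distance from $x_j$ to $[i_0\delta,i_1\delta]$. Summing geometric series gives $m_0(x_j)=e^{-\delta/2}$ when $r_j=0$. Otherwise $m_0(x_j)$ equals $e^{-r_j}$ for $k=1$, and $\frac12(1+e^{-\delta})e^{-r_j}$ for $k=2$. In all cases,
$$m_0(x_j)\ge e^{-\delta/2-r_j}.$$
In particular $m_0(x_j)$ is bounded below, and (2) gives $\mathbb E|T_0-F|=O(1)$.

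Bound the mutual information using the output law $c_ie^{-\lambda i\delta}/N$, where $N$ is the normalizing constant:
$$I(J;T_0)\le-\mathbb E\,d(x_J-T_0)-\ln k+\frac\delta2+\mathbb E\,r_J+\lambda\mathbb ET_0+\ln N .$$
The function $d(\cdot-T_0)$ is affine on the cell of $J$, and $\mathbb E[F\mid J]=x_J+O(\lambda)$. So $D'=\mathbb E\,d(x_J-T_0)+O(\lambda)$, and
$$\mathcal E=R'+D'-1+\ln\lambda\le\frac\delta2+\mathbb E\,r_J+\ln\frac N{N_0}+O(\lambda).$$

The density of $F$ is uniformly $(1+o(1))/\Delta$, so $\mathbb E\,r_J=(1+o(1))k/(2\Delta)$. Next,
$$N=(1-e^{-\delta})\sum_{i=0}^{q-1}e^{-\lambda i\delta}+o(1),$$
because the omitted indices remove weight $k+o(1)$ and the $k$ heavy indices add weight $k+o(1)$. Hence
$$\ln\frac N{N_0}=\ln\frac{1-e^{-\delta}}\delta+o(\delta^2)=-\frac\delta2+\frac{\delta^2}{24}+o(\delta^2).$$
Altogether,
$$\mathcal E\le\frac{\delta^2}{24}+\frac k{2\Delta}+o(\delta^2)=(1+o(1))\frac{\delta^2}8 .$$

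**Meeting the distortion constraint.** We have
$$0\le R'+\ln(\lambda D')=\mathcal E-(D'-1-\ln D').$$
So $D'\to1$ and $R'\le R(D')+\mathcal E$.

Return to the original scale, and let the unit of length range over $[D/2,2D]$. The estimates above are uniform, and the distortion varies continuously. We can therefore make it equal to $(1-1/q)D$, at an extra rate of $O(1/q)=o(\delta^2)$ relative to $R(D)$. Now replace all sufficiently high digits of $V$ by zero. The expansion becomes finite, the distortion stays below $D$, and the error stays nonnegative when $k=1$.

**Block codes.** Use typical-set codes on the lossless levels and a joint-typicality code on $J$. Typicality is robust typicality [12], so pairs of probability zero never occur. Give each encoder one extra message to report failure. If any encoder fails, the decoder outputs the zero block. This respects the one-sided constraint and adds vanishing distortion as $n\to\infty$. ∎

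## Appendix C: Proof of Lemma 4

### 1) Notation

Let $Z=X-T$, and let $P$ be the law of $(X,U,Y)$. Densities in $(x,u)$ are taken with respect to $\nu(dx,u)=P(u\mid x)\,dx$, with $P(u\mid x)$ chosen arbitrarily where $f(x)=0$. Let $P^*$ be the law under which $Y$ has the same distribution, and $(X,U)$ has density $g(x-t(y))$ given $Y=y$. Under $P^*$, the error $Z$ has density $g$ and is independent of $Y$.

Under $P$, the pairs $(U_l,Y_l)$ are independent. The densities of $(X,U)$ given $Y_S$, under $P$ and $P^*$ respectively, are
$$\pi_S=f\,w_S,\qquad m_S(x)=\mathbb E[g(x-T)\mid Y_S].$$
Put $\xi_S=\ln w_S$ and $\zeta_S=\ln(\pi_S/m_S)$, evaluated at $(X,U,Y)$. We omit the subscript when $S$ contains all levels. Then (1) says that
$$\mathcal E=\mathbb E\zeta=D(P\|P^*).$$
Write $\mathcal E(y)$ for the same divergence conditioned on $Y=y$.

Let $\phi(s)=s-1+e^{-s}\ge0$. Since $\mathbb Ee^{-\zeta_S}\le1$, data processing gives
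$$\mathbb E\,\phi(\zeta_S)\le\mathbb E\,\zeta_S\le\mathcal E. \tag{3}$$
So $\zeta_S\to0$ in probability, uniformly in $S$. By Pinsker's inequality, $P-P^*\to0$ in total variation.

Each $m_S$ is a finite mixture of translates of $g$. Hence
$$m_S(x+s)\ge e^{-s}m_S(x)\qquad(s\ge0), \tag{4}$$
and for $k=2$ the function $\ln m_S$ is 1-Lipschitz. Given $Y$, define on the support of $g$
$$\rho_S(z)=\ln\frac{m_S(T+z)}{g(z)}.$$
This function is nondecreasing in $|z|$ on each half-line. For $k=2$ it is 2-Lipschitz. The definitions give
$$\xi_{S^c}+\rho_S(Z)=\zeta-\zeta_S, \tag{5}$$
$$\xi_S+\xi_{S^c}+|Z|=\zeta-\ln\lambda+\lambda|T|+O(\lambda|Z|). \tag{6}$$

### 2) Complementary sets cannot both fluctuate

Let $\xi_S'$ be a conditionally independent copy of $\xi_S$ given $Y$. Set
$$v_y(S)=\mathbb E[\min(1,|\xi_S-\xi_S'|)\mid Y=y],\qquad v(S)=\mathbb E\,v_Y(S).$$
We claim that
$$\max_S\,v(S)\,v(S^c)\to0. \tag{7}$$

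Suppose instead that $v(S)v(S^c)\ge2c>0$ along a subsequence. Since $v_y(S)$ depends only on $y_S$, we have $\mathbb E[v_Y(S)v_Y(S^c)]\ge2c$. So $v_Y(S)v_Y(S^c)\ge c$ with probability at least $c$. By (3), some $y$ with this property satisfies
$$\mathcal E(y)+\mathbb E[\phi(\zeta_S)+\phi(\zeta_{S^c})\mid y]\le3\mathcal E/c\to0 .$$
Condition on this $y$. The law of $Z$ tends to $g$ in total variation. By (5) and (6), $\rho_S(z)+\rho_{S^c}(z)-|z|$ tends to zero in $g$-measure after subtracting a constant.

Shift both functions $\rho$ to vanish at $z=1$. Along a further subsequence, they converge to Lipschitz functions $\alpha,\beta$ with
$$\alpha(z)+\beta(z)=|z|-1 .$$
For $k=2$ this follows from the Arzelà–Ascoli theorem. For $k=1$, the sum is monotone and so converges pointwise on $(0,\infty)$. This bounds both summands locally, and Helly's theorem applies. The limits are nondecreasing with sum $z-1$, so they are Lipschitz.

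Given $y$, the variables $\xi_S$ and $\xi_{S^c}$ are independent. By (5), $\alpha(Z)$ and $\beta(Z)$ are therefore independent when $Z\sim g$. Neither is constant, since $v_y(S),v_y(S^c)\ge c$. By continuity their supports are nondegenerate intervals, so the joint support contains a rectangle. But it lies on the closed curve traced by $(\alpha(z),\beta(z))$, which meets each line $\alpha+\beta=\text{const}$ at most twice. This contradiction proves (7).

### 3) Choosing the level

The function $v$ is subadditive on disjoint sets. By (6), its value $v_0$ on the set of all levels tends to $\mathbb E\min(1,\big||Z|-|Z'|\big|)>0$, where $Z,Z'$ are i.i.d. with density $g$.

Let $A$ be the first index with $v(\{l\le A\})\ge v_0/2$. Subadditivity gives $v(\{l\ge A\})\ge v_0/2$ as well. By (7), both $v(\{l>A\})$ and $v(\{l<A\})$ tend to zero, so $v(B)\to0$. Finally, choose $\ln\omega(b)$ to minimize $\mathbb E[\min(1,|\xi_B-\ln\omega(b)|)\mid Y_B=b]$. The average of these minima is at most $v(B)$. ∎

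## Appendix D: Proof of the Lower Bounds in Theorems 5 and 6

Scale so that $D=1$, and put $\tau=q^{-2/3}$. By Lemma 2, it suffices to bound $\mathcal E$ along any sequence of product test channels with $q\to\infty$ and $\lambda=o(\tau)$. Both claimed constants are below $1$, so we may assume $\mathcal E\le\tau$. We use Lemma 4 and the notation of Appendix C.

Let $\Psi(p,m)=p\ln(p/m)-p+m$. This function is nonnegative and jointly convex, and
$$\Psi(p,m)\ge p\psi-m(e^\psi-1)\qquad\text{for all real }\psi. \tag{8}$$
We have $\mathcal E=\sum_yP(y)\int\Psi(\pi,m)\,d\nu$.

### 1) Typical values of $Y_B$

For a value $b$ of $Y_B$, let
$$\Omega_b=\{u:|\ln(w_B(u,b)/\omega(b))|\le\theta\}.$$
By Lemma 4, we can let $\theta\to0$ so slowly that $P(U\notin\Omega_{Y_B})\le\theta^2$. Membership in $\Omega_b$ depends only on $u_B$. Given $Y_B=b$, it is therefore independent of $(U_A,Y_A)$.

Fix $\gamma\in(0,1/8)$, and write $\mathcal E(b)=\mathbb E[\mathcal E(Y)\mid Y_B=b]$. Call $b$ *typical* if
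$$P(U\notin\Omega_b\mid b)\le\theta\qquad\text{and}\qquad\mathcal E(b)\le\tau/\gamma .$$
Typical values have probability at least $1-\gamma-\theta$. Below, $O(\cdot)$ and $o(\cdot)$ may depend on $\gamma$, but are uniform over typical $b$.

On $\Omega_b$, the posterior $\pi_B$ is within a factor $e^{\pm\theta}$ of the *height* $\eta_b(x)=\omega(b)f(x)$. Let $H_b$ be the larger of $\gamma\tau$ and a $(1-\gamma)$-quantile of $\eta_b(X)$ given $b$. In the scheme of Section III, $H_b$ is about $1/\Delta$.

### 2) The cost of the boundary

**Claim 1.** *For each typical $b$ with $H_b>\gamma\tau$, there is a set $\Lambda_b\subset\mathbb R$ such that*
$$\int_{x\in\Lambda_b}\Psi(\pi_B,m_B)\,d\nu\ge k\left(\tfrac12-2\gamma-o(1)\right)H_b$$
*and $P(X\in\Lambda_b\mid b)+P^*(X\in\Lambda_b\mid b)=O(\tau)$.*

*Proof.* All probabilities in this proof are conditional on $b$.

*Locating a descent.* The event $\eta_b(X)\ge H_b$ has probability at least $\gamma$. With probability $1-o(1)$ we have $U\in\Omega_b$ and $\zeta_B=o(1)$. So there is a point $x_0$ with
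$$\eta_0:=\eta_b(x_0)\ge H_b,\qquad m_B(x_0)=(1+o(1))\eta_0 .$$
Put $\tilde m=m_B/\eta_0$. This function is piecewise smooth and right-continuous, and its only jumps are upward. Let $x_2$ be the first point after $x_0$ with $\tilde m\le\gamma$. Let $x_1$ be the last point before $x_2$ with $\tilde m\ge1-\gamma$.

Since $\int m_B\,dx=1$, we have $x_2-x_0\le1/(\gamma\eta_0)=O(1/\tau)$. As $\lambda=o(\tau)$, it follows that $\eta_b=(1+o(1))\eta_0$ on $[x_0,x_2]$.

Define
$$\Phi(s)=\min\{\Psi(0,s),\Psi(1,s)\}=\min\{s,\ s-1-\ln s\}.$$
Splitting the integral at $1/e$ gives $\int_0^1\Phi(s)\,ds/s=\frac12$. By (4), $\ln\tilde m$ decreases at rate at most $1$. Hence
$$\int_{x_1}^{x_2}\Phi(\tilde m)\,dx\ge\int_\gamma^{1-\gamma}\Phi(s)\frac{ds}s\ge\frac12-2\gamma. \tag{9}$$
Let $\Lambda=(x_1,x_2)$. On this interval, $\Phi(\tilde m)\ge\Phi_\gamma:=\min_{[\gamma,1-\gamma]}\Phi>0$. If $|\Lambda|>1/\Phi_\gamma$, shorten $\Lambda$ to that length. Then $|\Lambda|=O(1)$, and the integral over $\Lambda$ is still at least $\frac12-2\gamma$.

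*The posterior is nearly two-valued on $\Lambda$.* We show that
$$P(X\in\Lambda,\ U\notin\Omega_b)=o(\eta_0). \tag{10}$$
Let $\mathcal J$ be a unit interval at distance $r$ from $\Lambda$. If $\mathcal E(y)\le1/50$, Pinsker's inequality gives
$$P(|Z|\le1,\ U\in\Omega_b\mid y)\ge1-e^{-1}-0.1-\theta\ge\tfrac12 .$$
The other values of $y$ have probability at most $50\,\mathcal E(b)=O(\eta_0)$. Also $f(x')\le f(x)e^{\lambda|x-x'|}$ whenever $f(x)>0$. Therefore
$$P(T\in\mathcal J)\le2P\big(\operatorname{dist}(X,\mathcal J)\le1,\ U\in\Omega_b\big)+O(\eta_0)=O(\eta_0e^{\lambda r}). \tag{11}$$

Fix $K\ge1$. Since $T$ is independent of $U_B$ given $b$, (11) gives
$$P(X\in\Lambda,\ U\notin\Omega_b,\ |Z|\le K)\le\theta\,P(\operatorname{dist}(T,\Lambda)\le K)=o(\eta_0).$$
For the event $E=\{X\in\Lambda,\ |Z|>K\}$, (11) gives
$$e^{K/2}P^*(E)\le|\Lambda|\,\mathbb E\,e^{-\operatorname{dist}(T,\Lambda)/2}=O(\eta_0),$$
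with a constant independent of $K$. Now apply (8) with $\psi=\frac K2\mathbf 1_E$:
$$\tfrac K2P(E)\le\mathcal E(b)+e^{K/2}P^*(E)=O(\eta_0).$$
Since $K$ is arbitrary, (10) follows.

*Conclusion.* The region $\{x\in\Lambda\}$ has $\nu$-measure $|\Lambda|=O(1)$. There, $\pi_B/\eta_0=1+o(1)$ when $u\in\Omega_b$. By (10), $\pi_B/\eta_0$ has integral $o(1)$ over the rest of the region. So it is within $o(1)$ of $\{0,1\}$ outside a set of measure $o(1)$. Since $\gamma\le\tilde m\le1$ on $\Lambda$, continuity and nonnegativity of $\Psi$ give
$$\int_{x\in\Lambda}\Psi(\pi_B,m_B)\,d\nu\ge\eta_0\left(\int_\Lambda\Phi(\tilde m)\,dx-o(1)\right)\ge\eta_0\left(\tfrac12-2\gamma-o(1)\right).$$
The left side is at most $\mathcal E(b)$, so $\eta_0=O(\tau)$. Both $P(X\in\Lambda)$ and $P^*(X\in\Lambda)$ are $O(\eta_0)$.

For $k=1$, take $\Lambda_b=\Lambda$. For $k=2$, the same argument to the left of $x_0$ gives a second, disjoint interval, and $\Lambda_b$ is the union of the two. ∎

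For all other $b$, put $\Lambda_b=\emptyset$.

### 3) The sign of the error

Let $p$ be the law of $U_A$. Given $U_A=a$ and $Y=y$, the density of $(X,U)$ is
$$\pi_B(x,u)\,\mathbf 1\{u_A=a\}/p(a). \tag{12}$$
This does not involve $y_A$.

**Claim 2.** *There is a function $\sigma$ with $P(\operatorname{sgn}Z=\sigma(U_A,Y))\to1$.*

*Proof.* For $k=1$ this is trivial, so let $k=2$. Let $(X',U')$ be a conditionally independent copy of $(X,U)$ given $(U_A,Y)$. Put $Z'=X'-T$ and $C=(X+X')/2$. The two copies share $\xi_A$. By (6) and Lemma 4,
$$\min(|X-X'|,\ 2|T-C|)=\big||Z|-|Z'|\big|\to0\quad\text{in probability.} \tag{13}$$

Next, in probability,
$$\ln m_B(T+Z)=\ln f(X)+\xi_B-\zeta_B=\ln\eta_{Y_B}(T)+o(1).$$
The outer expressions also agree up to $o(1)$ under $P^*$, where $Z\sim g$ is independent of $Y$. Since $\ln m_B$ is 1-Lipschitz, $\ln m_B(T+z)-\ln\eta_{Y_B}(T)$ tends to zero in probability, uniformly for $z$ in compact sets. As $Z$ and $Z'$ are tight,
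$$m_B(C)/m_B(X)\to1\quad\text{in probability.} \tag{14}$$

On the other hand, Bayes' rule under $P^*$ gives
$$\frac{m_B(C)}{m_B(X)}=\sum_{y_A}P^*(y_A\mid X,U,Y_B)\,\frac{g(C-t(y_A,Y_B))}{g(X-t(y_A,Y_B))}. \tag{15}$$
By (12), the law of $Y_A$ given $(X,U,X',Y_B)$ is $P(\cdot\mid X,U,Y_B)$. Its expected divergence from $P^*(\cdot\mid X,U,Y_B)$ is at most $\mathcal E$.

Fix $\varepsilon>0$ and consider the event $|X-X'|\ge\varepsilon$. By (13) and Pinsker's inequality, on this event and outside probability $o(1)$, the weights in (15) put mass $1-o(1)$ on values with $|t-C|\le\varepsilon/8$. For those values the ratio in the sum is at least $e^{\varepsilon/4}$. Comparing with (14), we get $P(|X-X'|\ge\varepsilon)\to0$.

Since $P(|Z|\le\varepsilon)\le\varepsilon+o(1)$ and $\varepsilon$ is arbitrary, $Z$ and $Z'$ have the same sign with probability tending to $1$. Take $\sigma$ to be the conditionally more likely sign. ∎

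### 4) The cost of finite resolution

**Claim 3.** *There is an event $\mathcal G\subset\{Y_B\text{ typical}\}$, with $P(\mathcal G)\ge1-2\gamma-o(1)$, such that for all typical $b$ and all $s>0$,*
$$P(\mathcal G,\ |\zeta_A|\le s\mid b)\le(2+o(1))\,s\,qH_b .$$

*Proof.* By (5) and Lemma 4, $\rho_A(Z)+\ln\omega(Y_B)\to0$ in probability under $P$, and hence under $P^*$. Recall that $\rho_A$ is monotone on each half-line. So there is a sequence $\epsilon\to0$ with the following property. For $y$ outside a set of probability $o(1)$, each half-line in the support of $g$ contains an interval on which $\rho_A$ has variation at most $\epsilon$, and these intervals together have $g$-measure $1-o(1)$.

Delete from each interval the points $z$ for which some $z'$ in the same interval has
$$|\rho_A(z)-\rho_A(z')|>\sqrt\epsilon\,|z-z'| .$$
By the weak-type Hardy–Littlewood maximal inequality for the measure $|d\rho_A|$, the deleted set has length $O(\sqrt\epsilon)$. Call the remaining set $G_y$, and put $G_y=\emptyset$ for the exceptional $y$.

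Let $\mathcal G$ be the event that $Y_B$ is typical and
$$U\in\Omega_{Y_B},\qquad\eta_{Y_B}(X)\le H_{Y_B},\qquad Z\in G_Y,\qquad\operatorname{sgn}Z=\sigma(U_A,Y).$$
It has the stated probability.

Fix $U_A=a$ and $Y=y$. Then
$$\zeta_A=\xi_A+\ln(kf(X))+|Z|-\rho_A(Z)$$
is a function of $X$ alone. At any two points $x,x'$ allowed by $\mathcal G$, its values differ by at least $(1-\lambda-\sqrt\epsilon)|x-x'|$. So the allowed $x$ with $|\zeta_A|\le s$ form a set of length at most $(2+o(1))s$. On $\mathcal G$, the density (12) is at most $e^\theta H_b/p(a)$. Thus
$$P(\mathcal G,\ |\zeta_A|\le s\mid a,y)\le(2+o(1))\,sH_b/p(a).$$
Average over $(U_A,Y_A)$, which is independent of $Y_B$, and use $\mathbb E[1/p(U_A)]\le q$. ∎

### 5) Adding the two costs

Let $\mathcal B=\{X\in\Lambda_{Y_B}\}$, and split the integral for $\mathcal E$ over $\mathcal B$ and its complement. By convexity of $\Psi$, averaging over $y_A$ shows that the part over $\mathcal B$ is at least
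$$\sum_bP(b)\int_{x\in\Lambda_b}\Psi(\pi_B,m_B)\,d\nu .$$

On the complement, apply (8) with $\psi$ equal to $\zeta_A$ clipped to $[-s_0,s_0]$, where $s_0=\tau^{1/3}$. Put $\psi=-s_0$ where $\pi_A=0$. By Claim 1, $P(\mathcal B)+P^*(\mathcal B)=O(\tau)$. So this part is at least
$$\mathbb E\psi-\mathbb E^*(e^\psi-1)-O(s_0\tau).$$
Moreover,
$$\mathbb E^*(e^\psi-1)\le\mathbb E[e^{-\zeta_A}(e^\psi-1)]\le\mathbb E(1-e^{-\psi}).$$
The first inequality drops the region $\pi_A=0$, where the integrand is negative. The second holds because $\psi$ lies between $0$ and $\zeta_A$. The part over the complement is therefore at least
$$\mathbb E\,\phi(\psi)-o(\tau)\ge\left(\tfrac12-o(1)\right)\mathbb E\psi^2-o(\tau).$$

Put $\mu_b=P(\mathcal G\mid b)$. Since $1/(qH_b)\le\sqrt\tau/\gamma=o(s_0)$, Claim 3 gives
$$\mathbb E[\psi^2\mid b]\ge\int_0^{s_0}2s\big(\mu_b-(2+o(1))sqH_b\big)_+ds=(1-o(1))\frac{\mu_b^3}{12q^2H_b^2}.$$
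Combining this with Claim 1,
$$\mathcal E\ge(1-o(1))\sum_{b\text{ typical}}P(b)\left[\frac{k(1-4\gamma)}2H_b+\frac{\mu_b^3}{24q^2H_b^2}\right]-\gamma\tau-o(\tau).$$
The term $\gamma\tau$ accounts for those $b$ with $H_b=\gamma\tau$, to which Claim 1 does not apply.

By the arithmetic–geometric mean inequality, the bracket is at least
$$(1-4\gamma)^{2/3}\mu_b\cdot\tfrac18(6k/q)^{2/3},$$
whatever the value of $H_b$. Since $\sum_bP(b)\mu_b=P(\mathcal G)$, we obtain
$$\liminf\frac{\mathcal E}\tau\ge(1-4\gamma)^{2/3}(1-2\gamma)\frac{(6k)^{2/3}}8-\gamma .$$
Letting $\gamma\to0$ completes the proof. ∎
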